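\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{The Asymptotic Optimality of Lanczos Bidiagonalization Among Closed
Matrix-Vector Methods for Moderately and Mildly Ill-Posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LSQR replaces the matrix $A\in\R^{m\times n}$ of a discrete ill-posed problem by
the rank $k$ approximation that results from $k$ steps of Lanczos
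bidiagonalization. We ask whether the same number of products with $A$ and $A^T$
can be spent better. Assume exact arithmetic, Haar distributed singular vectors,
$k\to\infty$ and $n/k\to\infty$. Let the singular values be $\zeta j^{-\alpha}$,
$\alpha>\frac12$, up to random perturbations that may be smaller than every power
of $1/k$ but are not exponentially small. We call a method closed if it ends up
having multiplied by $A^T$ everything that it obtained from $A$. Block Krylov
methods, the randomized SVD and all adaptive randomized methods based on least
squares residuals and gradients are closed. We prove that, with probability
tending to one, no closed method of the same cost returns a rank $k$
approximation that improves on Lanczos bidiagonalization by a fixed factor in any
unitarily invariant norm. We also determine the singular values of the optimal
error. Its 2-norm is asymptotic to $\kappa^\alpha\sigma_{k+1}$, where
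$\kappa=\sqrt\pi\,\Gamma(1+\frac1{2\alpha})/\Gamma(\frac12+\frac1{2\alpha})$, and
a near best rank $K$ approximation costs closed methods $(2\kappa+o(1))K$
products. If only a dominant right subspace is wanted, Lanczos bidiagonalization
remains optimal among closed methods for mildly ill-posed problems, $\alpha\le1$.
For every moderately ill-posed problem, $\alpha>1$, a non-adaptive randomized
range finder is strictly better in the 2-norm.
\end{abstract}

\section{Introduction and Preliminaries}\label{intro}

We are concerned with the large least squares problem
\begin{equation}\label{eq1}
 \min_{x\in\R^n}\|Ax-b\|,\qquad A=\sum_{j=1}^n\sigma_ju_jv_j^T\in\R^{m\times n},
 \quad m\ge n,\quad b=\hat b+e,
\end{equation}
where $e$ is white noise and the singular values decay like $\zeta j^{-\alpha}$.
The problem is called mildly ill-posed for $\frac12<\alpha\le1$ and moderately
ill-posed for $\alpha>1$ \cite{hansen,jia16}. The truncated SVD regularizes it by
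substituting $A_k=\sum_{j\le k}\sigma_ju_jv_j^T$ for $A$. By the
Eckart--Young--Mirsky theorem, $A_k$ is a best rank $k$ approximation in every
unitarily invariant norm. When $A$ is available only through products with
vectors, $A_k$ has to be replaced by something computable. LSQR \cite{paige} uses
the matrix $A_k^L=P_{k+1}B_kQ_k^T$ given by Lanczos bidiagonalization.

Jia \cite{jia16,jia18} based his study of the regularizing effects of LSQR on the
quantity $\gamma_k=\|A-A_k^L\|$. He called a rank $k$ approximation \emph{near
best} if its error is below $(\sigma_k+\sigma_{k+1})/2$. He showed that $A_k^L$ is
near best when $\alpha$ is large in relation to the number of steps, and argued
that it is generally not so for mildly ill-posed problems. He observed that the
absence of a gap may make near best approximations hard to compute. He also argued,
by comparing upper bounds, that $A_k^L$ is more accurate than what the randomized
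algorithms of \cite{halko} deliver at the same cost. This leaves a basic question:
\emph{for given $\alpha$ and large $k$, how much of the excess of $\gamma_k$ over
$\sigma_{k+1}$ is caused by Lanczos bidiagonalization, and how much is forced on
any method that uses as many products?}

Two lines of work are related. The first concerns upper bounds. Kuijlaars
\cite{kuijlaars} and Beckermann and Kuijlaars \cite{bk} described the convergence
of the Lanczos and CG methods by a constrained equilibrium problem. Bounds for low
rank approximation by block and single vector Krylov methods are given in
\cite{mm,mmm}. These results do not limit what other methods can do.

The second line concerns lower bounds for adaptive randomized methods. Simchowitz,
El Alaoui and Recht \cite{sar} and Braverman et al.\ \cite{bhsw} used spiked
Gaussian and Wishart matrices. Bakshi and Narayanan \cite{bn} treated rank one
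approximation, and Zhang et al.\ \cite{zhang} general rank and Schatten norms.
Linear systems are treated in \cite{dem}. These bounds concern the worst case over
spectra, and they hold up to constant or logarithmic factors. Epperly and Webber
\cite{ew} obtained sharp worst-case results on the choice of the embedding in
sketching methods. None of these works decides our question, in which the decay of
the singular values is prescribed and the leading constant is the issue.

We answer the question for \emph{closed} methods, those whose products with $A$
all lie in the span of the vectors that they multiply by $A^T$. They may be
adaptive and randomized and may do unlimited work between products. The setting,
made precise in Section~\ref{model}, is exact arithmetic, Haar distributed singular
vectors, slightly perturbed singular values $\zeta j^{-\alpha}$, and large $k$ and
$n/k$. In it we prove that none of the excess is caused by Lanczos
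bidiagonalization. If a closed method with $2k+1$ products returns a matrix
$\hat A$ of rank at most $k$, then, with probability tending to one,
\begin{equation}\label{eym}
 \sigma_j(A-\hat A)\ \ge\ (1-o(1))\,\sigma_j(A-A_k^L)\qquad\text{for all } j.
\end{equation}
This is a counterpart of the Eckart--Young--Mirsky theorem in which the number of
products is constrained as well as the rank. The sharp constant is
\begin{equation}\label{kappa}
 \frac{\gamma_k}{\sigma_{k+1}}\to\kappa^\alpha,\qquad
 \kappa=\frac{\sqrt\pi\,\Gamma(1+s)}{\Gamma(\frac12+s)},\qquad s=\frac1{2\alpha}.
\end{equation}
For the easier task of finding a subspace $\Z$ on whose complement $A$ is small,
the answer changes exactly at the boundary $\alpha=1$ between mildly and moderately
ill-posed problems. Lanczos bidiagonalization is optimal among closed methods for
$\alpha\le1$, and it is not optimal for any $\alpha>1$.

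The idea of describing the unexplored part of a random matrix after adaptive
products comes from \cite{sar,bhsw}, where that part is again Gaussian or Wishart.
No such invariance is available for a general power law. Our main tool is a
stochastic inequality that takes its place. It is obtained by working with $A^{-1}$,
where each product acts as a unit charge at the origin.

In Section~\ref{model} we define the methods and the model problem. In
Section~\ref{upper} we bound the singular values of $A-A_k^L$. In
Section~\ref{cond} we prove the stochastic inequality, and in Section~\ref{equil}
we analyze the equilibrium problem to which it leads. In Section~\ref{main} we prove
\eqref{eym} and \eqref{kappa}, and give bounds for methods that are not closed.
Section~\ref{range} treats the randomized range finder, and Section~\ref{concl}
concludes.

We write $\|\cdot\|$ for the 2-norm, $\sigma_j(\cdot)$ for the $j$th largest
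singular value, $\Pi_\Y$ for the orthogonal projector onto $\Y$, and
$V_K=(v_1,\dots,v_K)$. The positive constants $c$ and $C$ may change from line to
line and do not depend on $k$, $m$, $n$ or the method. The logarithmic potential
of a measure $\mu$ is $U^\mu(x)=-\int\log|x-\xi|\,d\mu(\xi)$.

\section{Lanczos bidiagonalization, its competitors and the model problem}
\label{model}

Started with $b$, $k$ steps of Lanczos bidiagonalization produce matrices
$P_{k+1}$ and $Q_k$ with orthonormal columns and a lower bidiagonal $B_k$ with
$AQ_k=P_{k+1}B_k$. The columns of $Q_k$ span
\[
 \mathcal K_k=\mathrm{span}\{A^Tb,(A^TA)A^Tb,\dots,(A^TA)^{k-1}A^Tb\}.
\]
Hence
\begin{equation}\label{res}
 A_k^L=AQ_kQ_k^T,\qquad A-A_k^L=A(I-Q_kQ_k^T).
\end{equation}

A \emph{method} knows $b$ and all parameters of the model below. At each stage it
either chooses $w\in\R^n$ and receives $Aw$, or chooses $y\in\R^m$ and receives
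$A^Ty$. Its choices, its stopping time and its output are Borel functions of $b$,
of the earlier answers and of an independent random seed. Let $\W$ and $\Y$ be the
spans of all the $w$ and of all the $y$. A run is \emph{closed} if
\begin{equation}\label{closed}
 A\W\subset\Y,
\end{equation}
and a method is closed if all its runs are.

Any method that evaluates the residual $Ax-b$ and the gradient $A^T(Ax-b)$ at $k$
points of its choice, and knows $A^Tb$, is closed with $2k+1$ products. So is
Lanczos bidiagonalization, if we count the product of $A^T$ with the last column
of $P_{k+1}$. The randomized SVD, subspace iteration and block Krylov methods
\cite{halko,mm} are closed in their usual form, which ends with a block of products
with $A^T$.

The \emph{model problem} is as follows. Fix $\alpha>\frac12$ and $\zeta,\beta>0$.
Let $\delta=\delta_k\in(0,\frac12]$ and $\eta=\eta_k>0$ satisfy
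\begin{equation}\label{small}
 |\log\delta|+|\log\eta|=o(k)\qquad(k\to\infty).
\end{equation}
In \eqref{eq1} take
\begin{equation}\label{prob}
 \sigma_j=\zeta(j+\tau_j)^{-\alpha},\qquad
 \hat b=\sum_{j=1}^n\sigma_j^{1+\beta}u_j,\qquad e\sim N(0,\eta^2I).
\end{equation}
The $\tau_j$ are uniform on $[0,\delta]$, the orthogonal matrices $(u_1,\dots,u_m)$
and $(v_1,\dots,v_n)$ are Haar distributed, and all of these and $e$ are
independent. The form of $\hat b$ is the discrete Picard model of
\cite{hansen,jia16}. One may take $\delta=e^{-\sqrt k}$, for example. All limits
are as $k\to\infty$, uniformly in $m$, $n$ and the method. In the proofs we scale
$A$ so that $\zeta=1$.

We next define the optimal error. For $t>0$, let $\omega_t$ be the law of
$\lambda^{-s}$ when $\lambda$ has the arcsine law on $[0,(\kappa/t)^{2\alpha}]$. Thus
\[
 \omega_t([0,y])=\frac2\pi\arccos\Big(\frac t{\kappa y}\Big)^{\alpha}
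 \qquad\text{for } y\ge t/\kappa,
\]
and $\omega_t$ has no mass below $t/\kappa$. Since
$\frac2\pi\int_0^1\arccos(t^\alpha)\,dt=\frac2\pi\int_0^{\pi/2}\cos^{2s}t\,dt=1/\kappa$,
we have
\begin{equation}\label{leb}
 \int_0^\infty\omega_t\,dt=\text{Lebesgue measure on }(0,\infty).
\end{equation}
Put
\[
 \Psi(y)=\int_0^1\omega_t([0,y])\,dt,\qquad
 \Phi(y)=\int_1^\infty\omega_t([0,y])\,dt=y-\Psi(y).
\]
Both functions are nondecreasing, and so both are 1-Lipschitz. The function $\Psi$
increases strictly from $0$ to $1$, and $\Psi(y)=y$ for $y\le1/\kappa$. The function
$\Phi$ maps $[1/\kappa,\infty)$ bijectively onto $[0,\infty)$. Define
\begin{equation}\label{profile}
 \gamma_{k,j}=\zeta\big(k\,\Phi^{-1}(j/k)\big)^{-\alpha}.
\end{equation}
Then $\gamma_{k,1}\sim\kappa^\alpha\zeta k^{-\alpha}$, and $y-1\le\Phi(y)\le y$ gives
\begin{equation}\label{trivial}
 \zeta(j+k)^{-\alpha}\le\gamma_{k,j}\le\zeta j^{-\alpha}.
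\end{equation}

\section{The singular values of $A-P_{k+1}B_kQ_k^T$}\label{upper}

We construct vectors in $\mathcal K_k$ from polynomials whose zeros follow the
measure $\int_0^k\omega_t\,dt$. This is the measure suggested by the theory in
\cite{kuijlaars,bk}; see also \cite{kva} for such mixtures of arcsine laws. We give
a direct proof of what we need.

Fix $\eps\in(0,1)$ and let $h=\lfloor(1-\eps)k\rfloor$. Put
\[
 Y(\varrho)=h\Psi^{-1}(\varrho/h)\quad(0<\varrho<h),\qquad
 i(j)=\lceil Y(j)\rceil\quad(1\le j\le h-3).
\]
We have $Y(\varrho')-Y(\varrho)\ge\varrho'-\varrho$ for $\varrho'>\varrho$. Therefore
$i(j)$ is strictly increasing. Moreover $i(j)=j$ for $j\le h/\kappa$.

\begin{lemma}\label{vectors}
Fix $T\ge1$ and let $n\ge Tk$. With probability tending to one, for every
$l\le h-3$ with $i(l)\le Tk$ there is $z_l\in\mathcal K_k$ such that
\[
 v_{i(l)}^Tz_l=1,\qquad v_{i(j)}^Tz_l=0\quad(j\ne l,\ i(j)\le n),\qquad
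 \sum_{i\ge(1+\eps)i(l)}(v_i^Tz_l)^2\le e^{-ck}.
\]
\end{lemma}

\begin{proof}
Let $\lambda_i=(i+\tau_i)^{-2\alpha}$, with $\tau_i=0$ for $i>n$. Define $\varrho_j$
by $Y(\varrho_j)=i(j)+\tau_{i(j)}$, so that $j\le\varrho_j<j+2$. Put
\[
 \mathsf p(\lambda)=\prod_{j=1}^{h-3}\Big(1-\frac\lambda{\lambda_{i(j)}}\Big),\qquad
 f_\lambda(\varrho)=\log|1-\lambda Y(\varrho)^{2\alpha}|.
\]
Then $\log|\mathsf p(\lambda)|=\sum_jf_\lambda(\varrho_j)$.

The map $Y$ carries Lebesgue measure on $(0,h)$ to $\int_0^h\omega_t\,dt$. If $\xi$
has the arcsine law on $[0,r]$, the mean of $\log|1-\lambda/\xi|$ is nonnegative,
and it vanishes for $\lambda\in[0,r]$. The $L^2$ norm of this variable is at most
$C(1+\log^+(\lambda/r))$. Consequently, for $0<\lambda\le1$,
\begin{equation}\label{fint}
 \int_0^hf_\lambda\ge0,\quad\text{with equality if }\lambda\le(\kappa/h)^{2\alpha},
 \qquad\text{and}\qquad \int_0^hf_\lambda^2\le Ck\log^2k.
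\end{equation}
By the Cauchy--Schwarz inequality, the integral of $|f_\lambda|$ over any set of
bounded measure is $O(\sqrt k\log k)=o(k)$.

The function $f_\lambda$ decreases up to the point $\varrho_*$ with
$Y(\varrho_*)=\lambda^{-s}$ and increases afterwards. Hence
$f_\lambda(\varrho_j)\le\int_{j-1}^jf_\lambda$ if $\varrho_j<\varrho_*$, and
$f_\lambda(\varrho_j)\le\int_{j+2}^{j+3}f_\lambda$ otherwise. These intervals do not
overlap, and they cover $(0,h)$ except for a set of measure three. By \eqref{fint},
$|\mathsf p(\lambda)|\le e^{o(k)}$ for $\lambda\le(\kappa/h)^{2\alpha}$. Every larger
$\lambda_i$ is a zero of $\mathsf p$. Thus $|\mathsf p(\lambda_i)|\le e^{o(k)}$ for
all $i$.

Now let $\mathsf p_l(\lambda)=\mathsf p(\lambda)/(1-\lambda/\lambda_{i(l)})$ and take
$\lambda=\lambda_{i(l)}$, so that $\varrho_*=\varrho_l$. We have
$f_\lambda(\varrho_j)\ge\int_{j+2}^{j+3}f_\lambda$ for $j\le l-3$, and
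$f_\lambda(\varrho_j)\ge\int_{j-1}^jf_\lambda$ for $j\ge l+3$. These intervals do not
overlap and omit a set of bounded measure. Each of the at most four other terms with
$j\ne l$ is at least $-C\log k$, because $i(l)\le Tk$ and the numbers $i+\tau_i$ are
at least $\frac12$ apart. By \eqref{fint},
$|\mathsf p_l(\lambda_{i(l)})|\ge e^{-o(k)}$.

The polynomial
\[
 \mathsf q_l(\lambda)=\frac{\mathsf p_l(\lambda)}{\mathsf p_l(\lambda_{i(l)})}
 \Big(\frac\lambda{\lambda_{i(l)}}\Big)^{k-h}
\]
has degree less than $k$. If $i\ge(1+\eps)i(l)$ and $\mathsf q_l(\lambda_i)\ne0$,
then $i>h/\kappa-1$. For large $k$ this gives
$\lambda_i/\lambda_{i(l)}\le(1+\eps/2)^{-1}$, and so
$|\mathsf q_l(\lambda_i)|\le e^{o(k)}(1+\eps/2)^{-\eps k}$. With probability tending
to one, $\|A^Tb\|\le k(1+\eta)$ and $|u_i^Tb|\ge\eta k^{-2}$ for all $i\le Tk$. By
\eqref{small}, the vector
$z_l=\mathsf q_l(A^TA)A^Tb/(\sigma_{i(l)}u_{i(l)}^Tb)$ then has the stated properties.
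\end{proof}

\begin{theorem}\label{thmupper}
Let $\alpha>\frac12$ and $\eps\in(0,1)$. There are $L,c>0$ such that, for the model
problem with $n\ge Lk$ and with probability tending to one,
\begin{align}
 \|(I-Q_kQ_k^T)V_K\|&\le e^{-ck}, && K\le(1-\eps)k/\kappa,\label{capture}\\
 \sigma_j(A-A_k^L)&\le(1+\eps)\gamma_{k,j}, && j=1,2,\dots,n.\label{ub}
\end{align}
\end{theorem}

\begin{proof}
Choose $T\ge1$ with $(1+1/T)^\alpha\le1+\eps$. For $j\ge Tk$, \eqref{ub} follows
from $\sigma_j(A-A_k^L)\le\sigma_j$ and \eqref{trivial}. For the rest, apply
Lemma~\ref{vectors} with $L=T+3$ in place of $T$ and with a small $\eps_1$ in place
of $\eps$. Write $\Pi^\perp=I-Q_kQ_k^T$.

Suppose $(1+\eps_1)K\le h/\kappa$ and $l\le K$. Then $z_l-v_l$ is orthogonal to all
$v_i$ with $i\le h/\kappa$, and so $\|z_l-v_l\|\le e^{-ck}$. This proves
\eqref{capture}. With the largest such $K$ we also get
\begin{equation}\label{top}
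 \|A\Pi^\perp\|\le\sigma_{K+1}+\sigma_1\|\Pi^\perp V_K\|
 \le(1+O(\eps_1))\,\gamma_{k,1}.
\end{equation}

Next fix $y\in[1/\kappa,T+1]$ and let $K=\lfloor yk\rfloor$. Let $Z$ have as its
columns the $z_l$ with $(1+\eps_1)i(l)\le K$. Their number $\ell$ is at least
$k(\Psi(y)-O(\eps_1))$. The matrix $V_K^TZ$ contains an identity submatrix of order
$\ell$, and $\|Z-V_KV_K^TZ\|\le e^{-ck}$. Hence the range $\mathcal S$ of $V_KV_K^TZ$
has dimension $\ell$ and $\|\Pi_{\mathcal S}\Pi^\perp\|\le e^{-ck}$. In
\[
 A\Pi^\perp=(A-A_K)\Pi^\perp+A_K\Pi_{\mathcal S}\Pi^\perp
 +A_K(I-\Pi_{\mathcal S})\Pi^\perp
\]
the last term has rank at most $K-\ell$. Therefore
\[
 \sigma_j(A\Pi^\perp)\le(yk)^{-\alpha}+e^{-ck}\qquad
 \text{for } j\ge k(\Phi(y)+O(\eps_1)).
\]
Use this for $y$ in a fine finite net, and use \eqref{top} when $j/k=O(\eps_1)$.
Since $\Phi^{-1}$ is uniformly continuous on $[0,T]$, we obtain \eqref{ub} for small
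enough $\eps_1$.
\end{proof}

\section{A stochastic inequality for the part of the matrix that a method has not seen}
\label{cond}

In this section the method is deterministic and is applied to an auxiliary random
matrix $G$ of order $\nu$. Let
\[
 d\mu_0=sx^{s-1}dx\ \text{ on }[0,1],\qquad \varphi=-U^{\mu_0}.
\]
The function $\varphi$ is continuous on $[0,1]$. We let $X=G^{-1}$ have the density
\begin{equation}\label{gibbs}
 \mathrm{const}\cdot\exp\big(-\nu\tr\varphi(XX^T)\big)\,\mathbf 1_{\{\|X\|<1\}}
\end{equation}
on $\R^{\nu\times\nu}$. For integers $N\ge0$ and $0\le d<\nu$, let $\mathsf P_{N,d}$
be the law on $0<x_1<\dots<x_{\nu-d}<1$ with density proportional to
\begin{equation}\label{gas}
 \prod_{i<j}(x_j-x_i)\prod_jx_j^{(N-1)/2}e^{-\nu\varphi(x_j)}.
\end{equation}
We use the standard Jacobian of the SVD \cite{muirhead}. For a $p\times q$ matrix
with $p\le q$ and squared singular values $\lambda_j$, Lebesgue measure is the
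product of $\prod_{i<j}|\lambda_i-\lambda_j|\prod_j\lambda_j^{(q-p-1)/2}d\lambda_j$
and a measure on the singular vectors. In particular, the eigenvalues of $XX^T$ have
the law $\mathsf P_{0,0}$.

\begin{lemma}\label{convex}
If $\alpha\ge1$, then $x^2\varphi'(x)$ is convex on $(0,1)$. If
$\frac12<\alpha\le1$, then $\varphi'(1/\lambda)$ is convex on $(1,\infty)$.
\end{lemma}

\begin{proof}
For $0<s<1$, the principal value of $\int_0^\infty\xi^{s-1}(x-\xi)^{-1}d\xi$ is
$\pi\cot(\pi s)x^{s-1}$. Subtracting the integral over $(1,\infty)$ gives
\[
 \varphi'(x)=\pi s\cot(\pi s)\,x^{s-1}+s\sum_{l\ge0}\frac{x^l}{l+1-s},\qquad 0<x<1.
\]
If $s\le\frac12$, the cotangent is nonnegative and each term of $x^2\varphi'(x)$ is
convex. If $s\ge\frac12$, the cotangent is nonpositive and each term of
$\varphi'(1/\lambda)$ is convex.
\end{proof}

\begin{theorem}\label{compare}
Apply a deterministic method to $G$, let $\Z\subset\R^\nu$ be a subspace that it
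returns, and condition on a closed run. Put $N=\dim\W+\dim\Y$ and assume
$N+\dim\Z<\nu$. Define $d$ and $x_1<\dots<x_{\nu-d}$ as follows.
\begin{itemize}
\item[\rm(a)] If $\alpha\ge1$, let $d=\dim\Y$ and $x_j=\sigma_j((I-\Pi_\Y)G)^{-2}$.
\item[\rm(b)] If $\frac12<\alpha\le1$, let $\Z'=\Z+G^T\Y$, $d=\dim\Z'$ and
$x_j=\sigma_j(G(I-\Pi_{\Z'}))^{-2}$.
\end{itemize}
In both cases $d\ge N/2$, and for all $j$ and $r$ the conditional probability of
$x_j>r$ is at most $\mathsf P_{N,d}(x_j>r)$.
\end{theorem}

\begin{proof}
Put $k_1=\dim\W$ and $k_2=\dim\Y$. By \eqref{closed}, $k_1\le k_2$, so that
$d\ge k_2\ge N/2$.

We use the following fact. Suppose a random matrix has a density on an affine space,
and we observe linear functionals of it, each chosen on the basis of the earlier
observations. Then its conditional density is the normalized restriction of the
original density to the matrices that agree with the observations. This follows from
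Fubini's theorem by induction, because each functional is fixed once the past is
given.

The density of $G$ is $|\det G|^{-2\nu}$ times \eqref{gibbs}. By \eqref{closed},
the known matrix $G_0=\Pi_\Y G$ agrees with the run. So the matrices that agree with
the run form the affine space
\begin{equation}\label{slice}
 \mathcal A=\{G_0+D:\ D\W=0,\ D^T\Y=0\}.
\end{equation}
Write $M=XX^T=(G^TG)^{-1}$. In each case we shall show that, after some further
conditioning, the density of $x=(x_j)$ is proportional to \eqref{gas} times
\begin{equation}\label{extra}
 F(x)=\exp\Big(-\nu\Big[\tr\varphi(M)-\sum_j\varphi(x_j)\Big]\Big)
 \mathbf 1_{\{\|M\|<1\}},
\end{equation}
and that $F$ is nonincreasing in each $x_j$.

\emph{Case} (a). The matrix $D=(I-\Pi_\Y)G$ maps $\W^\perp$ to $\Y^\perp$, so it has
size $(\nu-k_2)\times(\nu-k_1)$. Write $D=\sum_jx_j^{-1/2}\hat u_j\hat v_j^T$ and
condition on the singular vectors. Then $|\det G|^{-2\nu}$ is a constant multiple of
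$\prod_jx_j^\nu$. Substitute $\lambda_j=1/x_j$ in the Jacobian of the SVD. This gives
the factor $\prod_{i<j}(x_j-x_i)$, and the total exponent of each $x_j$ is
\[
 \nu-(\nu-k_2-1)-\frac{k_2-k_1-1}2-2=\frac{N-1}2 .
\]
So the density has the claimed form, with
$M=(G_0^TG_0+\sum_jx_j^{-1}\hat v_j\hat v_j^T)^{-1}$.

From $G^T\hat u_j=x_j^{-1/2}\hat v_j$ we get $\hat v_j^TM\hat v_j=x_j$. In
particular $\|M\|<1$ forces $x_j<1$. Furthermore,
$\partial M/\partial x_j=x_j^{-2}M\hat v_j\hat v_j^TM$ is positive semidefinite, so
the indicator in \eqref{extra} is nonincreasing. Where $\|M\|<1$, Jensen's
inequality for the spectral measure of $\hat v_j$ and Lemma~\ref{convex} give
\[
 \frac{\partial}{\partial x_j}\tr\varphi(M)
 =x_j^{-2}\,\hat v_j^TM^2\varphi'(M)\hat v_j\ \ge\ \varphi'(x_j).
\]
Thus $F$ is nonincreasing.

\emph{Case} (b). Inversion maps the invertible elements of $\mathcal A$ onto the
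invertible elements of the affine space of matrices $X$ that have the known values
$X(Gw)=w$ for $w\in\W$ and $X^T(G^Ty)=y$ for $y\in\Y$. Its derivative
$D\mapsto-XDX$ is, up to sign, the tensor product of
\[
 X:\Y^\perp\to(G^T\Y)^\perp\qquad\text{and}\qquad X^T:\W^\perp\to(G\W)^\perp .
\]
The matrix $X$ is block triangular with respect to the splittings
$\Y\oplus\Y^\perp$ and $G^T\Y\oplus(G^T\Y)^\perp$, and its first diagonal block is
known from the run. So the determinant of the first map is, in modulus, a constant
multiple of $|\det X|$. The same is true of the second. The Jacobian is therefore a
constant multiple of $|\det X|^{(\nu-k_1)+(\nu-k_2)}$. It follows that the
conditional density of $X$ on its affine space is proportional to $|\det X|^N$ times
\eqref{gibbs}.

We now reveal more. First reveal $X^Tz$ for all $z\in\Z'$, and put $\Y'=X^T\Z'$.
Then $\Y'\supset\Y\supset G\W$. Next reveal $Xy$ for all $y\in\Y'$. These are linear
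observations of $X$, so the density keeps its form. What remains unknown is
$X_1=X-X_0$, where $X_0=X\Pi_{\Y'}$. It ranges over all maps from $\Y'^\perp$ to
$\Z'^\perp$, that is, over square matrices of order $\nu-d$. The restriction of $G$
to $\Z'^\perp$ is $X_1^{-1}$, so $X_1=\sum_jx_j^{1/2}\hat v_j\hat u_j^T$. Also
$|\det X|$ is a constant multiple of $\prod_jx_j^{1/2}$. Conditioning on the singular
vectors of $X_1$, we obtain the claimed form of the density, with
$M=X_0X_0^T+\sum_jx_j\hat v_j\hat v_j^T$.

Again $M$ increases with $x_j$, and $\|M\|<1$ forces $x_j<1$. This time
$\hat v_j^TM^{-1}\hat v_j=\|G\hat v_j\|^2=1/x_j$. Jensen's inequality, applied to the
spectral measure of $\hat v_j$ for $M^{-1}$, and Lemma~\ref{convex} give
\[
 \frac{\partial}{\partial x_j}\tr\varphi(M)=\hat v_j^T\varphi'(M)\hat v_j
 \ \ge\ \varphi'(x_j).
\]
Thus $F$ is nonincreasing in this case too.

\emph{Conclusion.} The continuous FKG inequality \cite{fkg,kr} states that, under a
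density $f$ on a box with $f(x\vee x')f(x\wedge x')\ge f(x)f(x')$, bounded
nondecreasing functions are nonnegatively correlated. Here $\vee$ and $\wedge$ are
the componentwise maximum and minimum. The density \eqref{gas}, extended by zero to
the unit cube, satisfies this condition because $t\mapsto\max(t,0)$ is log-concave.
The function $F$ is bounded and nonincreasing, and $\mathbf 1_{\{x_j>r\}}$ is
nondecreasing. So, with expectations under $\mathsf P_{N,d}$,
\[
 \frac{\mathsf E[F\,\mathbf 1_{\{x_j>r\}}]}{\mathsf E[F]}\le\mathsf P_{N,d}(x_j>r).
\]
Averaging over the further conditioning completes the proof.
\end{proof}

\begin{remark}
The theorem is not asymptotic, and the strategy of the method enters only through
$F$. The $N$ products contribute the factor $\prod_jx_j^{N/2}$, which pushes the
$x_j$ away from zero and so lowers the singular values of the error. The factor $F$
can only push them back.
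\end{remark}

\section{The equilibrium problem for $\mathsf P_{N,d}$}\label{equil}

For $a\ge0$ and $0\le\theta<1$, put $Q(x)=\varphi(x)-a\log x$ and
\[
 J(\mu)=\frac12\int U^\mu\,d\mu+\int Q\,d\mu
\]
for positive measures $\mu$ on $[0,1]$. We need three facts from \cite{st}.
\begin{itemize}
\item[(P1)] Among measures of mass $1-\theta$, $J$ has a unique minimizer $\mu_*$.
There is a constant $\ell_*$ such that $U^{\mu_*}+Q\le\ell_*$ on the support of
$\mu_*$, and $U^{\mu_*}+Q\ge\ell_*$ on $[0,1]$ outside a set of capacity zero
\cite[Theorem I.1.3]{st}.
\item[(P2)] Let $\mu$ and $\tilde\mu$ have compact supports and equal masses, and let
$\mu$ have finite energy. If $U^\mu\le U^{\tilde\mu}+\ell$ holds $\mu$-almost
everywhere for a constant $\ell$, then it holds in all of $\mathbb C$
\cite[Theorem II.3.2]{st}.
\item[(P3)] If both potentials are finite and $U^\mu\le U^{\tilde\mu}+\ell$ in
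$\mathbb C$, then $\tilde\mu\le\mu$ on the set where equality holds. This is de la
Vall\'ee Poussin's theorem \cite[Theorem IV.4.5]{st}.
\end{itemize}
For $a=\theta=0$ the minimizer is $\mu_0$, because then $J(\mu)-J(\mu_0)$ is half the
energy of $\mu-\mu_0$.

The next lemma is the usual large deviation bound \cite{bag}. We include the proof
because our parameters vary with $\nu$.

\begin{lemma}\label{ld}
Let $\nu\to\infty$, $N/(2\nu)\to a$ and $d/\nu\to\theta<1$. Then the integral of
\eqref{gas} is $\exp(-\nu^2J(\mu_*)+o(\nu^2))$. Let $\mathcal F$ be a weakly closed
set of measures on $[0,1]$ that does not contain $\mu_*$, and let
$\mu_x=\nu^{-1}\sum_j\delta_{x_j}$. Then
$\mathsf P_{N,d}(\mu_x\in\mathcal F)\le e^{-c\nu^2}$ for large $\nu$.
\end{lemma}

\begin{proof}
Ordering the $x_j$ costs a factor $e^{o(\nu^2)}$, which we ignore. Let $J_\Lambda$ be
$J$ with $-\log|x-\xi|$ and $-\log x$ truncated at height $\Lambda$. Then \eqref{gas}
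is at most $\exp(-\nu^2J_\Lambda(\mu_x)+o(\nu^2))\prod_jx_j^{-1/2}$. The functionals
$J_\Lambda$ are continuous on the compact set of measures of mass at most one, and
they increase to $J$. So the integral of \eqref{gas} over $\{\mu_x\in\mathcal F\}$ is
at most $\exp(-\nu^2J_{\mathcal F}+o(\nu^2))$, where $J_{\mathcal F}$ is the minimum
of $J$ over the measures in $\mathcal F$ of mass $1-\theta$. This holds for every
closed $\mathcal F$, and $J_{\mathcal F}>J(\mu_*)$ if $\mu_*\notin\mathcal F$.

Conversely, let $\mu$ have mass $1-\theta$, a bounded density and compact support in
$(0,1]$. Jensen's inequality, with the $x_j$ drawn independently from
$\mu/(1-\theta)$, bounds the whole integral below by $\exp(-\nu^2J(\mu)+o(\nu^2))$.
To obtain such $\mu$, map $\mu_*$ by $x\mapsto\epsilon+(1-2\epsilon)x$ and convolve
with the uniform law on $[0,\epsilon]$. Convolution does not increase the energy, so
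$J(\mu)\to J(\mu_*)$ as $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{mass}
Fix $y>1/\kappa$, $\eps>0$ and $T\ge1$. If $L$ is large enough, then for all
$0\le a\le1/L$ and $a\le\theta\le T/L$,
\[
 L\,\mu_*\big([0,(y/L)^{2\alpha})\big)>\Phi(y)-\eps .
\]
\end{lemma}

\begin{proof}
We construct a measure that lies below $\mu_*$ on a long interval. Let
$\eps_1=\eps/2$. For $0<t\le1$ put
\[
 x_t^-=\Big(\frac{(1+\eps_1)t}{\kappa L}\Big)^{2\alpha},\qquad x_t^+=1-\frac t2 .
\]
Let $\chi_t$ be the measure on $[x_t^-,x_t^+]$ with density
\begin{equation}\label{chi}
 \frac{a\sqrt{x_t^-x_t^+}/x+\theta-a}{\pi\sqrt{(x-x_t^-)(x_t^+-x)}} .
\end{equation}
It is $\theta-a$ times the arcsine law of this interval plus $a$ times the image under
inversion of the arcsine law of $[1/x_t^+,1/x_t^-]$. The potential of an arcsine law
attains its maximum throughout its interval. Hence $\chi_t$ has mass $\theta$, and
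$-U^{\chi_t}(x)-a\log x$ attains its minimum over $x>0$ throughout $[x_t^-,x_t^+]$.
Put
\[
 \chi=\int_0^1\chi_t\,dt,\qquad\tilde\mu=\mu_0-\chi .
\]
Then $\tilde\mu$ has mass $1-\theta$, and there is a constant $\tilde\ell$ with
\begin{equation}\label{super}
 U^{\tilde\mu}+Q\ge\tilde\ell\ \text{ on }[0,1],\quad
 \text{with equality on }[x_1^-,\tfrac12].
\end{equation}

We show that $\tilde\mu$ is positive. Primes denote densities. Let
\[
 w(x)=\frac1L\int_0^1\frac{\sqrt{x_t^-}}{\pi x\sqrt{x-x_t^-}}\,
 \mathbf 1_{\{x>x_t^-\}}\,dt .
\]
In the variable $Lx^s$, the integrand is the density of $\omega_{(1+\eps_1)t}$ and
$L\mu_0$ is Lebesgue measure. So \eqref{leb} shows that, in this variable,
\begin{equation}\label{rest}
 L\big(\mu_0'-(1+\eps_1)w\big)dx\quad\text{is the measure}\quad
 \int_{1+\eps_1}^\infty\omega_t\,dt .
\end{equation}
In particular $(1+\eps_1)w\le\mu_0'$. For $x\le\frac14$, the part of \eqref{chi} with
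coefficient $a$ contributes at most $(1-2x)^{-1/2}w(x)$ to $\chi'(x)$. The other part
contributes at most
\[
 \frac{2T}{\pi L}\int_0^\infty(x-x_t^-)^{-1/2}\mathbf 1_{\{x>x_t^-\}}\,dt
 \le CTx^{s-1/2},
\]
where $C$ depends only on $\alpha$. Thus
\begin{equation}\label{chibound}
 \chi'(x)\le(1-2x)^{-1/2}w(x)+CT\sqrt x\,\mu_0'(x),\qquad 0<x\le\tfrac14 .
\end{equation}
Hence $\chi'\le\mu_0'$ on $(0,\bar x]$ for some $\bar x>0$ independent of $L$. On
$[\bar x,1]$ we have $\chi'=O(1/L)$ uniformly, because
$\int_0^1|x_t^+-x|^{-1/2}dt$ is bounded, while $\mu_0'\ge s$. So $\tilde\mu\ge0$ for
large $L$.

By (P1) and \eqref{super}, $U^{\mu_*}-\ell_*\le-Q\le U^{\tilde\mu}-\tilde\ell$ on the
support of $\mu_*$. By (P2), $U^{\mu_*}-\ell_*\le U^{\tilde\mu}-\tilde\ell$ everywhere.
On $[x_1^-,\frac12]$, (P1) and \eqref{super} give the reverse inequality outside a set
of capacity zero, which is a null set for $\tilde\mu$. By (P3), $\mu_*\ge\tilde\mu$ on
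$[x_1^-,\frac12]$.

Finally, $r=(y/L)^{2\alpha}$ tends to zero as $L\to\infty$. So \eqref{chibound} gives
$\chi'\le(1+\eps_1)w+o(1)\mu_0'$ on $(0,r)$. The measure \eqref{rest} is carried by
$x\ge x_1^-$. Therefore
\[
 L\mu_*([0,r))\ge L\tilde\mu([x_1^-,r))
 \ge\int_{1+\eps_1}^\infty\omega_t([0,y])\,dt-o(1)\ge\Phi(y)-\eps_1-o(1).\qedhere
\]
\end{proof}

\begin{corollary}\label{count}
Fix $y>1/\kappa$, $0<\eps<\Phi(y)$ and $T\ge1$. For every large enough integer $L$
there is $c>0$ with the following property. For large $k$, $\nu=Lk$,
$j=\lfloor k(\Phi(y)-\eps)\rfloor$, and all $N\le2k+1$ and $N/2\le d\le Tk$,
\[
 \mathsf P_{N,d}\big(x_j>(y/L)^{2\alpha}\big)\le e^{-ck^2}.
\]
\end{corollary}

\begin{proof}
Otherwise the probability is $e^{-o(k^2)}$ along a sequence of $(k,N,d)$. Pass to a
subsequence with $N/(2\nu)\to a\le1/L$ and $d/\nu\to\theta\in[a,T/L]$. On the event in
question, $\mu_x$ lies in the closed set
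$\{\mu:L\mu([0,(y/L)^{2\alpha}))\le\Phi(y)-\eps\}$. By Lemma~\ref{mass}, this set does
not contain $\mu_*$. This contradicts Lemma~\ref{ld}.
\end{proof}

\section{The optimality of Lanczos bidiagonalization and the cost of a near best
approximation}\label{main}

\subsection{The lower bound}

\begin{theorem}\label{thmlower}
Let $\alpha>\frac12$ and $\eps\in(0,1)$. There are $L,c>0$ such that the following is
true for the model problem with $k$ large and $n\ge Lk$. Let a method use at most
$2k+1$ products and return a matrix $\hat A$ and a subspace $\Z\subset\R^n$ with
$\dim\Z\le k/\eps$. Outside an event of probability at most $e^{-ck^2}$, every closed
run satisfies {\rm(i)} and {\rm(ii)}.
\begin{itemize}
\item[\rm(i)] $\sigma_j(A-\hat A)\ge(1-\eps)\gamma_{k,j}$ for $j\le k/\eps$. If
$\rank\hat A\le k$, this holds for all $j\le n-k$.
\item[\rm(ii)] If $\alpha\le1$, then $\sigma_j(A(I-\Pi_\Z))\ge(1-\eps)\gamma_{k,j}$ for
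$j\le k/\eps$.
\end{itemize}
Statement {\rm(i)} also holds for runs with $A^T\Y\subset\W$.
\end{theorem}

\begin{proof}
If $\rank\hat A\le k$, then $\sigma_j(A-\hat A)\ge\sigma_{j+k}$. With \eqref{trivial},
this settles all $j$ beyond a fixed multiple of $k$. For the other $j$ we use a finite
net of values $y$ and the uniform continuity of $\Phi^{-1}$ on bounded sets. It then
suffices to prove the following for fixed $y>1/\kappa$ and small $\eps_1>0$. Outside an
event of probability $e^{-ck^2}$, closed runs satisfy
\begin{equation}\label{goal}
 \sigma_j(A-\hat A)\ge(1-2\eps_1)(yk)^{-\alpha}\qquad
 \text{for } j\le k(\Phi(y)-3\eps_1),
\end{equation}
and, if $\alpha\le1$, the same bound with $A(I-\Pi_\Z)$ in place of $A-\hat A$. Take
$T=3+1/\eps$, a large integer $L$, and $\nu=Lk$.

\emph{Step 1: reduction to a block of order $\nu$.} Condition on the seed and on all
$\sigma_j$, $u_j$, $v_j$ and $u_j^Te$ with $j>\nu$. Choose orthonormal bases $\tilde U$
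and $\tilde V$, depending only on these data, of the orthogonal complements of the
revealed singular vectors. Put
\[
 G=(\nu+1)^\alpha\,\tilde U^TA\tilde V,\qquad\tilde b=\tilde U^Tb .
\]
A product with $A$ or $A^T$ can be formed from one product with $G$ or $G^T$ and the
revealed data. So the method induces a deterministic method for $G$ with input
$\tilde b$, and closed runs induce closed runs. Let
$\hat G=(\nu+1)^\alpha\tilde U^T\hat A\tilde V$ and $\tilde\Z=\tilde V^T\Z$. Then
\begin{equation}\label{block}
\begin{aligned}
 (\nu+1)^\alpha\sigma_j(A-\hat A)&\ge\sigma_j(G-\hat G),\\
 (\nu+1)^\alpha\sigma_j(A(I-\Pi_\Z))&\ge\sigma_j(G(I-\Pi_{\tilde\Z})).
\end{aligned}
\end{equation}

\emph{Step 2: change of measure.} We claim that the law of $(G,\tilde b)$ is at most
$e^{o(k^2)}$ times the law under which $G^{-1}$ has density \eqref{gibbs} and
$\tilde b$ is an independent Gaussian vector.

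Under both laws $G$ is invariant under left and right multiplication by orthogonal
matrices. So for $G$ it is enough to compare the densities of the numbers
$x_j=\sigma_j(G)^{-2}$. In the model problem,
\[
 x_j=\Big(\frac{j+\tau_j}{\nu+1}\Big)^{2\alpha},
\]
and their joint density is at most $((\nu+1)^{2\alpha}/\delta)^\nu=e^{o(k^2)}$. At any
such point, $|x_i-x_j|\ge(|i-j|/(2\nu+2))^{2\alpha}$. This controls the terms near the
diagonal, and convergence of Riemann sums shows that \eqref{gas} with $N=d=0$ equals
$\exp(-\nu^2J(\mu_0)+o(\nu^2))$, uniformly in the $\tau_j$. By Lemma~\ref{ld}, the
density of $\mathsf P_{0,0}$ is therefore at least $e^{-o(k^2)}$ there.

Given $G$, the law of $\tilde b$ is a mixture of laws $N(z,\eta^2I)$ with
$\|z\|\le C$. Put $\eta_1^2=2\eta^2+2C^2$. Each of these densities is at most
$e^{1/2}(\eta_1/\eta)^\nu$ times that of $N(0,\eta_1^2I)$. This factor is $e^{o(k^2)}$
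by \eqref{small}, and the claim follows.

It remains to obtain a failure probability $e^{-ck^2}$ when $G^{-1}$ has density
\eqref{gibbs} and $\tilde b$ is fixed. From now on $\W$ and $\Y$ refer to the induced
run.

\emph{Step 3: the unseen part.} Let $j=\lfloor k(\Phi(y)-\eps_1)\rfloor$ and
$D=(I-\Pi_\Y)G$. Apply Theorem~\ref{compare}, with the subspace $\tilde\Z$, and
Corollary~\ref{count}. For $\alpha\ge1$, case (a) shows that outside an event of
probability $e^{-ck^2}$ closed runs satisfy
\begin{equation}\label{unseen}
 \sigma_j(D)\ge(L/y)^\alpha .
\end{equation}
For $\alpha\le1$, case (b) gives the same bound for $G(I-\Pi_{\Z'})$. Since
\[
 G(I-\Pi_{\Z'})=D(I-\Pi_{\Z'})=G(I-\Pi_{\tilde\Z})(I-\Pi_{\Z'}),
\]
we obtain \eqref{unseen} again, and also the same bound for $G(I-\Pi_{\tilde\Z})$.
With \eqref{block}, the latter proves (ii).

\emph{Step 4: no output can cancel the unseen part.} By \eqref{slice}, the conditional
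law of $D$ given the run is invariant under orthogonal maps of $\Y^\perp$. Condition
also on $D^TD$. Let $\hat V$ and $\hat\Sigma$ contain the first $j$ right singular
vectors and singular values of $D$, and write $D\hat V=\hat U\hat\Sigma$. Then $\hat U$
is a uniformly distributed orthonormal $j$-frame in $\Y^\perp$. The projector $\Pi$
onto the range of $(I-\Pi_\Y)\hat G\hat V$ is fixed and has rank at most $j$, and
\[
 (I-\Pi)(I-\Pi_\Y)(G-\hat G)\hat V=(I-\Pi)\hat U\hat\Sigma .
\]
The Frobenius norm $\|\Pi\hat U\|_F$ has mean at most $j/\sqrt{\dim\Y^\perp}$, which is
below $\eps_1\sqrt k/2$ when $L$ is large. A 1-Lipschitz function on $SO(p)$ exceeds
its mean by $t$ with probability at most $e^{-(p-2)t^2/24}$
\cite[Theorem 5.17]{meckes}. So $\|\Pi\hat U\|_F\le\eps_1\sqrt k$ outside an event of
probability $e^{-ck^2}$. In that case at most $\eps_1k$ singular values of $\Pi\hat U$
exceed $\sqrt{\eps_1}$. Hence at least $j-\eps_1k$ singular values of $(I-\Pi)\hat U$
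are at least $1-\eps_1$, and
\[
 \sigma_{j-\lceil\eps_1k\rceil}(G-\hat G)\ge(1-\eps_1)\,\sigma_j(D).
\]
Together with \eqref{unseen} and \eqref{block}, this proves \eqref{goal}.

The law \eqref{gibbs} is invariant under transposition. So Steps 3 and 4, applied to
$G^T$, prove (i) for runs with $A^T\Y\subset\W$.
\end{proof}

\subsection{Optimality in every unitarily invariant norm}

\begin{theorem}\label{thmmain}
Consider the model problem with $\alpha>\frac12$, $k\to\infty$ and $n/k\to\infty$. Let
a closed method with at most $2k+1$ products return a matrix $\hat A$ of rank at most
$k$. For every $\eps>0$, with probability tending to one,
\[
 \sigma_j(A-\hat A)\ge(1-\eps)\,\sigma_j(A-A_k^L),\qquad j=1,2,\dots,n.
\]
Consequently $|||A-\hat A|||\ge(1-\eps)\,|||A-A_k^L|||$ holds simultaneously for all
unitarily invariant norms. Moreover, in probability,
\[
 \max_{j\le n-k}\Big|\frac{\sigma_j(A-A_k^L)}{\gamma_{k,j}}-1\Big|\to0,\qquad
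 \frac{\gamma_k}{\sigma_{k+1}}\to\kappa^\alpha .
\]
\end{theorem}

\begin{proof}
For $j\le n-k$, combine \eqref{ub} with Theorem~\ref{thmlower}(i). For $j>n-k$,
$\sigma_j(A-A_k^L)=0$ by \eqref{res}. A unitarily invariant norm is monotone in the
singular values. The limits follow by applying Theorem~\ref{thmlower} to Lanczos
bidiagonalization itself.
\end{proof}

\begin{remark}
As a function of $s$, $\log\kappa$ is strictly concave and vanishes at $s=0$. Hence
$\kappa^\alpha$ increases strictly with $\alpha$. It tends to $\sqrt2$ as
$\alpha\to\frac12$, equals $\pi/2$ at $\alpha=1$, and tends to $2$ as
$\alpha\to\infty$. For fixed $\alpha$ and large $k$, then, $A_k^L$ is not near best,
and it is relatively \emph{more} accurate for mildly than for moderately ill-posed
problems. This reverses the ordering expected in \cite{jia16}. It does not conflict
with the sufficient conditions given there, which require $\alpha$ to be large in
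relation to $k$.
\end{remark}

\begin{remark}
We have $\int y^{-2\alpha}d\Phi(y)=\frac12\int_1^\infty(\kappa/t)^{2\alpha}dt$. So the
optimal ratio in the Frobenius norm is
$\|A-A_k^L\|_F/\|A-A_k\|_F\to\kappa^\alpha/\sqrt2$.
\end{remark}

\begin{corollary}\label{nearbest}
Consider the model problem with $\alpha>\frac12$, and let $K\to\infty$,
$n/K\to\infty$ and $|\log\delta|+|\log\eta|=o(K)$. Fix $\eps\in(0,1)$. With probability
tending to one, a closed method with at most $2(\kappa-\eps)K$ products does not return
a near best rank $K$ approximation. With probability tending to one, the best rank $K$
approximation of $A_k^L$, $k=\lceil(\kappa+\eps)K\rceil$, is within $e^{-cK}$ of $A_K$
and is near best.
\end{corollary}

\begin{proof}
In the first case Theorem~\ref{thmlower} gives $\|A-\hat A\|>\sigma_K$. In the second
case put $R=(A-A_K)Q_kQ_k^T(I-V_KV_K^T)$. By \eqref{capture},
$\|A_k^L-A_K-R\|\le e^{-cK}$. The row and column spaces of $R$ are orthogonal to those
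of $A_K$, and $\|R\|\le\sigma_{K+1}$. So $A_K$ is the best rank $K$ approximation of
$A_K+R$, with a gap of at least $\sigma_K-\sigma_{K+1}\ge cK^{-\alpha-1}$. By Wedin's
$\sin\Theta$ theorem \cite{ss}, the perturbation changes this approximation by at most
$K^{O(1)}e^{-cK}$.
\end{proof}

For example, a near best rank $K$ approximation takes asymptotically $\frac\pi2K$ steps
when $\alpha=1$ and about $1.31K$ steps when $\alpha=2$.

\subsection{Methods that are not closed}

Call a vector submitted to $A$ a \emph{starting vector} if it is not in the span of the
vectors submitted to $A$ or returned by $A^T$ earlier. Define starting vectors for
$A^T$ in the same way.

\begin{corollary}\label{open}
Let $\alpha>\frac12$ and $\eps\in(0,1)$. There are $L,c>0$ such that the following is
true for the model problem with $k$ large and $n\ge Lk$. Let an arbitrary method use at
most $2k$ products and at most $p\le2k$ starting vectors. Then, with probability at
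least $1-e^{-ck^2}$, its output satisfies
\[
 \sigma_j(A-\hat A)\ge(1-\eps)\,\gamma_{k+\lceil p/4\rceil,\,j},\qquad j\le k/\eps .
\]
\end{corollary}

\begin{proof}
Let $d_1=\dim(\Y+A\W)-\dim\Y$ and $d_2=\dim(\W+A^T\Y)-\dim\W$. The space $\Y+A\W$ is
spanned by $A\W$ and the starting vectors for $A^T$, and similarly for $\W+A^T\Y$.
Hence $d_1+d_2\le p$. With $d_1$ further products the method reaches $A\W\subset\Y$,
and with $d_2$ further products it reaches $A^T\Y\subset\W$. Let it take the cheaper
option, and apply Theorem~\ref{thmlower}.
\end{proof}

\begin{remark}
Thus Theorem~\ref{thmmain} extends to all methods with $2k$ products and $o(k)$ starting
vectors. The choice $p=2k$ covers every method and gives
$\|A-\hat A\|\ge(1-o(1))(2\kappa/3)^\alpha\sigma_k$. For $\alpha\le1$ we have
$\kappa\ge\pi/2>3/2$. So for mildly ill-posed model problems with large $k$ and $n/k$,
the probability that any given method obtains a near best rank $k$ approximation from
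$2k$ products tends to zero.
\end{remark}

\section{A comparison with the randomized range finder}\label{range}

Suppose now that we want only a subspace $\Z$ for which $A(I-\Pi_\Z)$ is small, and do
not need the matrix $A\Pi_\Z$ itself. The randomized range finder \cite{halko} draws a
standard Gaussian $\Omega\in\R^{n\times k}$ and returns the range $\Z_\Omega$ of
$A^TA\Omega$. It is a closed method with $2k$ products. Put
\[
 \kappa_R=\int_0^\infty\frac{dt}{1-t^{2\alpha}+t^{4\alpha}}
 =\frac{\pi s}{\sin\pi s}\cdot\frac{\sin(2\pi(1-s)/3)}{\sin(2\pi/3)} .
\]

\begin{theorem}\label{transition}
Consider the model problem with $k\to\infty$ and $n/k\to\infty$, and fix $\eps>0$. The
following statements hold with probability tending to one.
\begin{itemize}
\item[\rm(a)] Let $\frac12<\alpha\le1$. If a closed method with at most $2k+1$ products
returns a subspace $\Z$ of dimension $O(k)$, then
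$\|A(I-\Pi_\Z)\|\ge(1-\eps)\|A(I-Q_kQ_k^T)\|$.
\item[\rm(b)] Let $\alpha>1$. Then $\kappa_R<\kappa$, and
$\|A(I-\Pi_{\Z_\Omega})\|\le(1+\eps)(\kappa_R/\kappa)^\alpha\|A(I-Q_kQ_k^T)\|$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem~\ref{thmlower}(ii) and \eqref{ub}.

For (b), condition on $A$. Let $K=(1-\eps_1)k/\kappa_R$ with $\eps_1$ small, and put
$r=K^{-2\alpha}$, $\lambda_j=\sigma_j^2$ and $H=A^TA$. If
$\|A(I-\Pi_{\Z_\Omega})\|^2\ge r$, there is $x\ne0$ with $\Omega^THx=0$ and
$x^THx\ge r\,x^Tx$. The unit vector $z=Hx/\|Hx\|$ lies in the null space of $\Omega^T$
and in the set
\[
 \mathcal S=\Big\{z:\ \|z\|=1,\ \sum_jd_j(v_j^Tz)^2\le1\Big\},\qquad
 d_j=1-\frac r{\lambda_j}+\frac{r^2}{\lambda_j^2}\ge\frac34 .
\]
Let $g$ be a standard Gaussian vector and $w=\mathsf E\max_{z\in\mathcal S}g^Tz$. By
the Cauchy--Schwarz inequality and comparison of the sum with an integral,
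\[
 w^2\le\sum_j\frac1{d_j}\le K\kappa_R+O(1)=(1-\eps_1)k+O(1).
\]
Gordon's theorem \cite{gordon} gives
$\mathsf E\min_{z\in\mathcal S}\|\Omega^Tz\|\ge\sqrt{k-1}-w$. The minimum is a
1-Lipschitz function of $\Omega$, so it vanishes with probability at most
$\exp(-(\sqrt{k-1}-w)^2/2)\to0$. Thus $\|A(I-\Pi_{\Z_\Omega})\|\le K^{-\alpha}$ with
probability tending to one. By Theorem~\ref{thmmain},
$\|A(I-Q_kQ_k^T)\|=(1+o(1))(\kappa/k)^\alpha$. This gives the stated bound.

It remains to compare the constants. The reflection formula gives
\[
 f(s):=\log\frac{\kappa_R}\kappa
 =\log\Big(\frac2{\sqrt{3\pi}}\,\Gamma(1-s)\,\Gamma(\tfrac12+s)\,
 \sin\frac{2\pi(1-s)}3\Big),
\]
and $f(0)=f(\frac12)=0$. The partial fraction expansions of $(\log\Gamma)''$ and of
$\sin^{-2}$ give
\[
 f''(s)=\sum_{\xi\in\{1-s,\,\frac12+s\}}\ \sum_{l\ge0}
 \Big(\frac1{(\xi+l)^2}-\frac1{(\xi+3l/2)^2}\Big)>0 .
\]
Hence $f<0$ on $(0,\frac12)$, that is, for $\alpha>1$.
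\end{proof}

\begin{remark}
Part (b) is consistent with Theorem~\ref{thmmain}, because forming $A\Pi_{\Z_\Omega}$
takes $k$ further products. The gain is modest: for $\alpha=2$ we have
$\kappa_R\approx1.283$ and $\kappa\approx1.311$. The change at $\alpha=1$ corresponds to
the change of sign of $\cot\pi s$ in Lemma~\ref{convex}.
\end{remark}

\section{Conclusions}\label{concl}

For the model problem with $\alpha>\frac12$ and large $k$ and $n/k$, the rank $k$
approximation used by LSQR is asymptotically the best that a closed method can compute at
the same cost, in all unitarily invariant norms at once. Its 2-norm error exceeds
$\sigma_{k+1}$ by the factor $\kappa^\alpha\in(\sqrt2,2)$. Blocking, restarting,
adaptivity and randomization cannot reduce this factor within the class of closed
methods. A near best rank $K$ approximation requires $(\kappa+o(1))K$ steps. When only a
subspace is wanted, the optimality of Lanczos bidiagonalization holds precisely for the
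mildly ill-posed problems.

The results have limits. They are asymptotic and assume exact arithmetic. They concern
the approximation of $A$, not the error of a regularized solution. The lower bounds need
$\delta>0$ as in \eqref{small}, and we do not know whether a method could exploit exact
knowledge of the singular values. For methods that are not closed and use a number of
starting vectors proportional to $k$, we have proved only the weaker
Corollary~\ref{open}. We expect Theorem~\ref{thmmain} to hold for them as well.

\end{document}
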